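# Conformalized Tensor Completion under Self-Masking: Identification from the Ising Dependence of the Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal intervals for tensor completion weight each observed entry by its odds of being missing. When these odds depend on the value of the entry itself, they cannot in general be learned. The usual remedies require an instrument, a completeness condition or a parametric form. We show that local dependence of the mask can take their place.

We observe part of one tensor whose entries form a finite-range Markov random field with bounded Lipschitz potentials on a compact set. The mask follows an Ising model whose external field is an unknown bounded Lipschitz function of each entry's value. Its couplings are bounded, unfrustrated and nonvanishing along one mode. The parameters lie in a class with subexponential covering numbers, such as a class generated by low-rank tensors. We prove that the missingness mechanism is then consistently estimable, with no high-temperature condition. Weighted conformal intervals around any completion algorithm have asymptotically exact coverage, uniformly over the class.

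For $N$ i.i.d. entries on a periodic grid, with a common field and a common small coupling $J$, we show that the minimax coverage error of an upper prediction bound is of order $\min\{1,(J^2N)^{-1/6}\}$. In that model calibration is impossible under an independent mask, and is possible once $|J|\gg N^{-1/2}$. We do not claim efficient algorithms.

## 1 Introduction

Ratings, images and spatio-temporal measurements often arrive as a single tensor with many entries missing. Conformal prediction can attach intervals to the output of any completion algorithm. Building on Tibshirani et al. (2019), Gui, Barber and Ma (2023) do this for matrices by weighting held-out residuals with estimated odds of missingness. Sun and Chen (2024) extend the method to tensors and describe clustered missingness by an Ising model with a low-rank parameter. With estimated weights, they prove a coverage bound for independent masks. They leave open the dependent case, the choice of the functions defining the Ising model, and data missing not at random. Lunde et al. (2026) study related graphon weights for dyadic data.

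Missingness not at random is the most basic of these obstacles. A user rates the films she likes, and a sensor fails at extreme readings. Under such *self-masking*, the weight of an entry depends on its own value, and a low-rank fit to the mask does not recover it. In general self-masking prevents identification (Nabi, Bhattacharya and Shpitser, 2020).

Known remedies use parametric models (Sportisse, Boyer and Josse, 2020), shadow variables (D'Haultfœuille, 2010), or instruments (Sun et al., 2018; Lee, Dobriban and Tchetgen Tchetgen, 2026). The closest work is that of Li, Miao, Shpitser and Tchetgen Tchetgen (2023), who allow both self-masking and dependent missingness indicators. They obtain identification by assuming completeness of the conditional law of each outcome given the others. They estimate from independent replicates, using parametric working models.

In this paper we show that the dependence in Sun and Chen's mask is itself a source of identification. There are two main results.

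1. **Calibration at any temperature** (Theorems 3.1 and 3.2). Suppose that the data form a bounded, finite-range Markov field, that the couplings are unfrustrated and nonvanishing along one mode, and that the parameter class has entropy $o(N)$. Then one tensor suffices to learn a nonparametric, entry-specific self-masking mechanism and to calibrate any completion algorithm. No instrument or replicate is needed, and completeness may fail.
2. **The amount of dependence needed** (Theorem 3.4). For i.i.d. entries and a homogeneous mask with small coupling $J$, the minimax coverage error is of order $\min\{1,(J^2N)^{-1/6}\}$.

The key insight is an explaining-away effect. If an entry is observed although its value makes that unlikely, then the entries around it probably have values that favor observation. This effect makes the observed values dependent at arbitrarily large distances, in a form that a finite-range field cannot imitate.

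At low temperature the effect also involves distant values that we do not see. We show that certain local patterns of observed values screen these off. Each such pattern occurs with positive frequency in a single tensor, and together they determine the mechanism through a Stieltjes transform.

Several ingredients have precedents. Dependence also identifies nonparametric hidden Markov models (Gassiat and Rousseau, 2016). The long-range dependence in the joint law of spins and random fields was studied by Külske (1999). Our screening step compares free energies under two boundary conditions, as in Aizenman and Wehr (1990). The exponent $1/6$ is known from parametric selection models with singular information (Rotnitzky et al., 2000). Single-sample estimation of Ising models with no hidden values is treated by Chatterjee (2007) and Dagan et al. (2021).

Section 2 gives the model and the intervals. Section 3 gives the estimators and the main theorems, and Section 4 concludes. All proofs are in the supplementary material.

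### 1.1 Notation

The order $K$ is fixed. Entries are indexed by the periodic grid $\mathbb S=(\mathbb Z/d\mathbb Z)^K$, with $N=d^K\to\infty$. We write $s\sim t$ for nearest neighbors, $e$ for the first unit vector, and $\Lambda_L=\{-L,\dots,L\}^K$.

The data tensor is $X$. The mask is $A\in\{0,1\}^{\mathbb S}$, where $A_s=1$ means that $X_s$ is observed. We see $Y_s=X_s$ if $A_s=1$, and $Y_s=*$ otherwise. Positive constants $c,C$ do not depend on $N$ and may change between lines. A prime always refers to a second parameter and never denotes a derivative.

## 2 Method

### 2.1 Missing Propensity Model

Let $\nu$ be a probability measure with compact support $\mathbb X\subseteq[-1,1]$. The support may be finite. Fix a range $r\ge0$ and a bound $M\ge1$. The tensor has density

$$p_\theta(x)\propto\exp\sum_sU_s(x_{s+\Lambda_r})\tag{1}$$

with respect to $\nu^{\otimes\mathbb S}$. Given the tensor, the mask has law

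$$\mathrm P_\theta(A=a\mid X=x)=\frac1{Z_\theta(x)}\exp\Big\{\sum_{\{s,t\}:\,s\sim t}J_{st}a_sa_t+\sum_s\phi_s(x_s)a_s\Big\}.\tag{2}$$

All of $\theta=(U_s,\phi_s,J_{st})$ is unknown, and it ranges over a class $\Theta_N$. Given everything else, the odds that entry $s$ is missing are

$$\omega_s(x_s,a)=\exp\Big\{-\phi_s(x_s)-\sum_{t\sim s}J_{st}a_t\Big\}.\tag{3}$$

**Assumption 2.1.** The functions $U_s,\phi_s$ are bounded by $M$ and are $M$-Lipschitz, and $|J_{st}|\le M$.

**Assumption 2.2.** Every $\theta\in\Theta_N$ is *unfrustrated*: there are signs $\sigma_s\in\{\pm1\}$ with $\sigma_s\sigma_tJ_{st}\ge0$ on all edges. Moreover,

$$\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\theta\in\Theta_N}\frac1N\#\{s:|J_{s,s+e}|<\eta\}=0.$$

**Assumption 2.3.** For each $\eta>0$, the class $\Theta_N$ has an $\eta$-net of size $e^{o(N)}$ in the supremum norm over all components of $\theta$.

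The constant $M$ is arbitrary, so strong couplings and phase coexistence are allowed. The couplings along the other modes may vanish. So may those across the periodic boundary, which gives an ordinary box.

**Example 2.4 (Low-rank parameters with unknown links).** Let $B_s$ collect the $s$-th entries of a fixed number of uniformly bounded tensors. Suppose that their tensor-train ranks are at most $\bar r$, with $d\bar r^2\log N=o(N)$. Put

$$J_{st}=g(B_s,B_t),\qquad \phi_s(z)=h(B_{s+\Lambda_1},z),\qquad U_s(\cdot)=u(B_{s+\Lambda_r},\cdot).$$

The tensors and the functions $g,h,u$ are all unknown. The functions are bounded by $M$ and are $M$-Lipschitz, and $g$ is symmetric.

The tensors have entropy $O(d\bar r^2\log(N/\eta))$ (Rauhut, Schneider and Stojanac, 2017), and the entropy of the functions does not depend on $N$. Hence Assumption 2.3 holds. Assumption 2.2 holds if $g\ge c>0$. The data may, for instance, be ratings or truncated Gaussian variables with a low-rank location parameter and local correlation.

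**Example 2.5 (The mask of Sun and Chen).** Their model uses the spins $2A_s-1$. In terms of their functions $g$ and $h$, it is (2) with

$$J_{st}=4g(B_s,B_t),\qquad \phi_s=2h(B_s)-2\sum_{t\sim s}g(B_s,B_t).$$

Thus $\phi_s$ does not depend on the value of the entry. Their choice $g(x,y)=cxy$, with $c>0$, is unfrustrated: take $\sigma_s=\operatorname{sign}B_s$. It satisfies Assumption 2.2 if the fraction of entries with $|B_s|<\eta$ tends to zero with $\eta$, uniformly over the class.

### 2.2 Conformalized Completion with Value-Dependent Weights

Fix $q\in(0,1)$. Assign each observed entry independently to a training set $\mathbb S_{tr}$ with probability $q$, and otherwise to a calibration set $\mathbb S_{cal}$. Let $\widehat X$ be the output of any algorithm applied to the training entries. Let $R_s=\mathcal S(X_s,\widehat X_s)$ be any score, such as the absolute residual. Ties between scores are broken by independent uniform variables attached to the entries.

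Given an estimate $\widehat\theta$, formula (3) gives computable weights $\widehat\omega_s=\widehat\omega_s(X_s,A)$ on $\mathbb S_{cal}$. These use the full mask $A$, not the training mask. Let $\widehat q_\alpha$ be the $(1-\alpha)$-quantile of the calibration scores under the normalized weights.

The prediction set at a missing entry is $\{z:\mathcal S(z,\widehat X_s)\le\widehat q_\alpha\}$. The realized coverage is

$$\mathrm{Cov}_\alpha=\frac1{|\mathbb S_{miss}|}\sum_{s\in\mathbb S_{miss}}\mathbf 1\{R_s\le\widehat q_\alpha\}.$$

We set it to one if $\mathbb S_{miss}$ or $\mathbb S_{cal}$ is empty. The distance between two missingness mechanisms is

$$\rho(\theta,\theta')=\frac1N\sum_s\Big(\|\phi_s-\phi_s'\|_\infty+\sum_{t\sim s}|J_{st}-J'_{st}|\Big).$$

**Proposition 2.6.** Let $\theta$ and $\widehat\theta$ satisfy Assumption 2.1. The estimate may depend on all of $Y$. Then

$$\mathrm E_\theta\sup_{0<\alpha<1}|\mathrm{Cov}_\alpha-(1-\alpha)|\le C\big\{N^{-1/2}+\mathrm E_\theta\,\rho(\widehat\theta,\theta)\big\},$$

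where $C$ depends only on $K,M,q$.

The problem is therefore to learn the functions $\phi_s$ without seeing any missing value.

## 3 Estimating Algorithms and Guarantees

### 3.1 Maximum Likelihood at Any Temperature

Let $\mathcal L_\theta$ be the density of $Y$ with respect to $(\nu+\delta_*)^{\otimes\mathbb S}$. Our first theorem says that different mechanisms can be told apart from one tensor, whichever Markov fields accompany them.

**Theorem 3.1 (Identification from one tensor).** Under Assumptions 2.1 and 2.2, for every $\epsilon>0$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $\theta,\theta'\in\Theta_N$,

$$\rho(\theta,\theta')\ge\epsilon\quad\Longrightarrow\quad\int\sqrt{\mathcal L_\theta\mathcal L_{\theta'}}\le e^{-cN}.$$

**Algorithm 1.** Choose $\widehat\theta\in\Theta_N$ with $\mathcal L_{\widehat\theta}(Y)\ge\frac12\sup_{\theta\in\Theta_N}\mathcal L_\theta(Y)$. Return the prediction sets of Section 2.2.

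**Theorem 3.2 (Coverage under unknown self-masking).** Under Assumptions 2.1–2.3, Algorithm 1 satisfies

$$\sup_{\theta\in\Theta_N}\mathrm E_\theta\,\rho(\widehat\theta,\theta)\to0,\qquad \sup_{\theta\in\Theta_N}\mathrm E_\theta\sup_{0<\alpha<1}|\mathrm{Cov}_\alpha-(1-\alpha)|\to0.$$

The second convergence is also uniform over completion algorithms and scores.

**Remark 3.3 (Role of the assumptions).** Completeness can fail in this class. Suppose that the entries are independent and $\phi_s$ is constant on a nontrivial set of positive measure. Among complete cases, the other entries then carry no information about the position of $X_s$ within that set. The proof uses completeness only for functions of $\phi_s(X_s)$, and it derives that property from the model.

Some restriction on the tensor is necessary. Take $\nu$ uniform on $[-1,1]$, any couplings, and $\phi_s(z)=\pm z$. Give $X$ the density proportional to $Z_\theta(x)\prod_se^{-\phi_s(x_s)}$. For both signs the mask has the same law, and given the mask the observed values are i.i.d. uniform. The missing values, however, have density proportional to $e^{\mp z}$. So consistent calibration is impossible for unrestricted tensors. The next theorem shows that dependence of the mask cannot be dropped either.

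### 3.2 The Minimax Rate under Weak Dependence

Let $\mathbb H_J$ be the following homogeneous model.

- The entries are i.i.d. from an unknown continuous distribution $F$ on $[-1,1]$.
- The mask follows (2), with $J_{st}=J$ on every edge of the periodic grid.
- The field $\phi_s=\phi$ is unknown, bounded by $M$ and $M$-Lipschitz.

Put $\pi=e^\phi/(1+e^\phi)$ and $V=\operatorname{Var}\pi(X_0)$. Thus $V$ measures the strength of self-masking.

This model isolates the calibration problem. We seek an upper prediction bound $\widehat q$ for the missing entries. Its realized coverage is $H_N(\widehat q)$, where $H_N$ is the empirical distribution function of the missing values.

For a signed measure on the line or the plane, let $\|\cdot\|$ be the supremum norm of its distribution function. Define

$$G(dx)=\mathrm P(X_0\in dx,\ A_0=1),\qquad G_2(dx,dy)=\mathrm P(X_0\in dx,\ X_e\in dy,\ A_0=A_e=1).$$

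Let $\widehat G$ and $\widehat G_2$ be their empirical versions, averaged over the $N$ translates.

**Algorithm 2.** Minimize $\|G-\widehat G\|+\|G_2-\widehat G_2\|$ over $\bigcup_{|J|\le J_0}\mathbb H_J$, to within $1/N$. Return the $(1-\alpha)$-quantile of the fitted law of $X_0$ given $A_0=0$.

**Theorem 3.4.** There are $J_0,C>0$, depending only on $K$ and $M$, with the following property. For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $N_0$ such that, for all $N\ge N_0$ and $|J|\le J_0$,

$$c_\alpha\min\{1,(J^2N)^{-1/6}\}\ \le\ \inf_{\widehat q}\sup_{\mathbb H_J}\mathrm E|H_N(\widehat q)-(1-\alpha)|\ \le\ C\min\{1,(J^2N)^{-1/6}\}.$$

The infimum is over all possibly randomized functions of $Y$, and these may use $J$. Algorithm 2 attains the upper bound without knowing $J$. At a parameter with $J\ne0$ and $V>0$, its expected error is also at most $C/(|J|V^2\sqrt N)$.

**Remark 3.5 (The exponent).** Self-masking of size $\epsilon$ creates a correlation of order $J\epsilon^2$ between neighboring observed values. This does not reveal whether the large or the small values are being hidden. The direction first appears at order $J\epsilon^3$, and equating this with $N^{-1/2}$ gives the rate. For fixed $J\neq0$ and $V>0$ the rate is $N^{-1/2}$, although $F$ and $\phi$ are both nonparametric.

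## 4 Conclusion

For Markov field data, an unfrustrated Ising mask with nonvanishing couplings reveals its own dependence on the missing values. Conformal intervals can then be calibrated from one tensor, with unknown link functions and no high-temperature condition. In the homogeneous weak-coupling model, uniformly consistent calibration is possible exactly when $J^2N\to\infty$.

There are three limitations. First, Theorem 3.2 is proved by compactness and gives no rate; the sharp rate is proved only for $\mathbb H_J$ with small $|J|$. Second, both algorithms involve global optimization, and we have not shown that it can be done in polynomial time. Third, the guarantees rest on the finite range in (1) and on the form of (2). They are not distribution-free, and Remark 3.3 shows that they cannot be.

---

# SUPPLEMENTARY MATERIAL

Section A proves the results of the paper. Section B states the standard facts that the proofs use.

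## A Proofs of Theorems and Propositions

### A.1 Proof of Proposition 2.6

Condition on $X$, on $\mathbb S_{tr}$, and on the randomness used by the completion algorithm and in breaking ties. This fixes all scores.

Outside $\mathbb S_{tr}$, the conditional law of the mask is proportional to $\mathrm P_\theta(a\mid X)(1-q)^{\sum_{s\notin\mathbb S_{tr}}a_s}$. This is an Ising model whose odds of missingness are $\omega_s/(1-q)$. Hence

$$\xi_s=(1-q)(1-A_s)-A_s\omega_s(X_s,A)$$

is bounded and has mean zero given the rest of the mask.

Partition $\mathbb S$ into at most $2K+1$ sets, none containing two neighbors. Given the mask outside one of these sets, its variables $\xi_s$ are independent. Apply Doob's inequality in the order of the scores and sum over the sets. This gives

$$\mathrm E\sup_t\Big|\sum_{s\notin\mathbb S_{tr}}\xi_s\mathbf 1\{R_s\le t\}\Big|\le C\sqrt N.$$

Replacing $\omega_s$ by $\widehat\omega_s$ changes each sum by at most $CN\rho(\widehat\theta,\theta)$.

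Now remove the conditioning. Given the status of all other entries, an entry belongs to each of $\mathbb S_{miss}$ and $\mathbb S_{cal}$ with probability at least $c$. So both sets have at least $cN$ elements, except with exponentially small probability.

After normalization, the distribution function of the missing scores and the weighted distribution function of the calibration scores are therefore within $C\{N^{-1/2}+\mathrm E\rho\}$ in expected supremum norm. The jumps of the latter are at most $C/N$. Evaluating both at $\widehat q_\alpha$ finishes the proof. ∎

### A.2 Proof of Theorem 3.1

**Step I: The law of one entry given the rest.** Place the entry at the origin and put $w=e^{-\phi_0}$. Fix the complete data $(x,a)$ at all other sites. Let $f(z)$ be $\exp\sum_{u\in\Lambda_r}U_u$, evaluated with $x_0=z$. This function depends on $x$ only through $\Lambda_{2r}\setminus\{0\}$.

The quantity

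$$v=\mathrm E\Big[\exp\sum_{t\sim0}J_{0t}A_t\ \Big|\ A_0=0,\ X=x\Big]\in\mathbb I:=[e^{-2KM},e^{2KM}]$$

does not depend on $z=x_0$. The odds of $A_0=1$ given $X=x$ are $v/w(z)$. As a function of $z$, the normalizer $Z_\theta(x)$ is proportional to $1+v/w(z)$. Hence the conditional law $Q$ of $Y_0$ is determined by

$$Q(dz)\propto\frac{f(z)}{w(z)+v}\,\nu(dz)\ \text{ on }\mathbb X,\qquad Q(*)=\int_{\mathbb X}\omega_0(z,a)\,Q(dz).\tag{S.1}$$

The second equation is the one used by Li et al. (2023).

The number $v$ depends on the whole tensor, so we localize it. Let $L>2r$. Compute $v$ in the Ising model on $\Lambda_L$, once for each value of the mask on the outer boundary. Let $I_L(x)$ be the smallest interval containing the results. By the tower property, $v\in I_L(x)$.

A *pattern* is an element $y$ of $(\mathbb X\cup\{*\})^{\Lambda_L\setminus\{0\}}$. Let $\mathcal C_L(y)$ be the closed convex hull of the laws (S.1), over all $(x,a)$ compatible with $y$ and all $v\in I_L(x)$. This set is compact in total variation.

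The set $\mathcal C_L(y)$ depends only on $y$ and on the parameters in a bounded window. These range over a compact space by the Arzelà–Ascoli theorem, and the dependence is uniformly continuous in the Hausdorff metric. For two parameters, define

$$D_L=\max_y\operatorname{dist}_{TV}\big(\mathcal C_L(y),\mathcal C_L'(y)\big),$$

where dist is the smallest distance between points of the two sets. Write $D_L(s)$ for the same quantity centered at $s$.

**Step II: Local differences give exponentially accurate tests.** Fix $L$ and $\eta>0$. We claim that if $D_L(s)\ge\eta$ for at least $\eta N$ sites, then $\int\sqrt{\mathcal L_\theta\mathcal L_{\theta'}}\le e^{-cN}$ for large $N$. Here $c$ does not depend on $\theta,\theta'$.

Choose $n\ge cN$ such sites whose boxes $s+\Lambda_L$ are disjoint. At each one, choose a maximizing pattern $y_s$. Separation of convex sets gives a function $\psi_s$ with values in $[0,1]$ and a number $t_s\in[0,1]$ such that

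$$Q\psi_s\ge t_s+\eta/2\ \text{ on }\mathcal C_L(y_s),\qquad Q\psi_s\le t_s-\eta/2\ \text{ on }\mathcal C'_L(y_s).$$

By uniform continuity, these inequalities hold with $\eta/4$ for all patterns that have the same mask as $y_s$ and values within a fixed $\delta>0$. Let $\mathcal E_s$ be the event that $Y$ shows such a pattern around $s$.

All one-site conditional densities are bounded below. Also, the $\nu$-measure of a $\delta$-ball centered in $\mathbb X$ is bounded below, by compactness. So under either parameter, $\mathcal E_s$ has probability at least $c$ given the complete data outside its box. At least $cn$ of these events therefore occur, except with probability $e^{-cn}$.

Condition on the complete data away from the $n$ centers, which determines the events $\mathcal E_s$. Reveal the centers one at a time, and consider

$$\sum_s\mathbf 1_{\mathcal E_s}\{\psi_s(Y_s)-t_s\}.$$

Each term whose event occurs has conditional mean at least $\eta/4$ under $\theta$, and at most $-\eta/4$ under $\theta'$. By Azuma's inequality, the sign of the sum is a test with exponentially small errors. The affinity $\int\sqrt{\mathcal L_\theta\mathcal L_{\theta'}}$ is at most the sum of the square roots of the two errors. This proves the claim.

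**Step III: A stationary limit.** Suppose that the theorem fails. Then there are $N_n\to\infty$ and pairs of parameters with $\rho\ge\epsilon$ and affinity at least $e^{-N_n/n}$.

Extend each pair periodically to $\mathbb Z^K$, together with its signs, and shift it by a uniform element of $\mathbb S$. The space of such pairs is compact and metrizable in the product topology. Along a subsequence, we obtain a stationary random limit $(\theta,\theta')$. By the portmanteau theorem it has three properties.

- Almost surely both parameters are unfrustrated, and all their couplings in direction $e$ are nonzero. This follows from Assumption 2.2.
- Almost surely $D_L=0$ for every $L>2r$, because Step II gives $\mathrm P(D_L>\eta)\le\eta$ for every $\eta$.
- $\mathrm E[\|\phi_0-\phi_0'\|_\infty+\sum_{t\sim0}|J_{0t}-J'_{0t}|]\ge\epsilon$.

We show that the first two properties contradict the third.

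**Step IV: Screening.** Call a site *active* if $o_s=\max\phi_s-\min\phi_s>0$.

**Lemma A.1.** Almost surely on the event that the origin is active, there are values $x^\circ$ on $\Lambda_{2r}\setminus\{0\}$ and an infinite set $\mathbb V\subset\mathbb I$ with the following property. For each $v\in\mathbb V$ there is a sequence of radii $L\to\infty$, and of fully observed patterns $x^L$, such that $x^L\to x^\circ$ on $\Lambda_{2r}\setminus\{0\}$ and $I_L(x^L)\to\{v\}$.

*Proof.* Put $\widetilde A_s=A_s$ if $\sigma_s=1$, and $\widetilde A_s=1-A_s$ otherwise. Then $\widetilde A$ has couplings $|J_{st}|$. Its fields are $\sigma_s\phi_s(x_s)$ plus bounded constants.

Let $P^+_{L,x}$ and $P^-_{L,x}$ be its laws on $\Lambda_L$ with boundary values all one and all zero. Let $Z^\pm(x)$ be their normalizers. Define

$$\gamma_L(0)=\min_x\big\{P^+_{L,x}(\widetilde A_0=1)-P^-_{L,x}(\widetilde A_0=1)\big\},$$

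and define $\gamma_L(s)$ by translation. By Lemma B.1 it is nonnegative and nonincreasing in $L$.

Only boundary edges distinguish the two normalizers, so $0\le\log(Z^+/Z^-)\le CL^{K-1}$. Start with values that minimize every field in $\Lambda_L$. Change them, one site at a time, to values that maximize the field.

The change at $s$ multiplies $Z^\pm$ by $1+(e^{o_s}-1)P^\pm_{L,x}(\widetilde A_s=1)$. It therefore increases $\log(Z^+/Z^-)$ by at least

$$(1-e^{-o_s})\big\{P^+_{L,x}(\widetilde A_s=1)-P^-_{L,x}(\widetilde A_s=1)\big\}\ge(1-e^{-o_s})\gamma_{2L}(s).$$

The last inequality uses $\Lambda_L\subset s+\Lambda_{2L}$. Summing over $s$ and using stationarity gives

$$\mathrm E[(1-e^{-o_0})\gamma_{2L}(0)]\le C/L.$$

Hence $\gamma_L(0)\to0$ almost surely when the origin is active. Take minimizers $x^L$, and pass to a subsequence along which they converge on $\Lambda_{2r}$. This defines $x^\circ$.

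We next propagate this along the axis. Suppose that $P^+$ stochastically dominates $P^-$, and that both have the Ising conditional law at $s$. A monotone coupling and the logistic form of that conditional law give, for $t\sim s$,

$$(P^+-P^-)(\widetilde A_s=1)\ge c|J_{st}|\,(P^+-P^-)(\widetilde A_t=1).\tag{S.2}$$

The couplings along the axis are nonzero. So the difference between $P^+_{L,x^L}$ and $P^-_{L,x^L}$ tends to zero at every site $ke$ with $k\geq0$. By monotone coupling, the joint law of any finite set of these spins is asymptotically the same, in total variation, under all boundary conditions.

By Poincaré recurrence, almost surely there are infinitely many active sites $t_1,t_2,\dots$ on the positive axis outside $\Lambda_{2r}$. Fix $n$. For $0\le j\le n$, modify $x^L$ so that the field is maximal at $t_1,\dots,t_j$ and minimal at $t_{j+1},\dots,t_n$. Call the result $x^{L,j}$.

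This modification reweights the law by a function of these $n$ spins that is bounded above and below. So the law of $\widetilde A_0$ is still asymptotically independent of the boundary. Since the odds of $A_0=1$ are $v/w(x_0^L)$, the length of $I_L(x^{L,j})$ tends to zero.

Passing from $j-1$ to $j$ raises the probability of $\widetilde A_{t_j}=1$ by an amount bounded below in $L$. It leaves the conditional laws given $\widetilde A_{t_j}$ unchanged. Apply (S.2) along the axis to these two conditional laws. It follows that the probability of $\widetilde A_0=1$ also rises by an amount bounded below in $L$.

Along a further subsequence, the $n+1$ intervals therefore shrink to distinct points. Since $n$ is arbitrary, the lemma follows. ∎

**Step V: Identification.** Fix a realization with $D_L=0$ for all $L$, for which Lemma A.1 holds for both parameters. Put

$$b(z)=\omega_0(z,\mathbf 1)-\omega'_0(z,\mathbf 1).$$

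Suppose first that $w$ is not constant. For $v\in\mathbb V$, choose a law in $\mathcal C_L(x^L)\cap\mathcal C'_L(x^L)$ and pass to a subsequential limit. By (S.1), there is a finite positive measure $m_v$ on $\mathbb I$ with

$$\frac{f(z)}{w(z)+v}=f'(z)\int\frac{m_v(du)}{w'(z)+u},\qquad\int\frac{b(z)f(z)}{w(z)+v}\,\nu(dz)=0.\tag{S.3}$$

The first identity holds for every $z\in\mathbb X$, by continuity. The functions $f,f'$ are evaluated at $x^\circ$, so they do not depend on $v$.

Divide the first identity for $v_1$ by that for some $v_2\ne v_1$. The unknown data potentials cancel, and $(w+v_2)/(w+v_1)$ is a function of $w'$. Thus $w$ is a function of $w'$.

In particular $w'$ is not constant. Exchanging the two parameters shows that $w'$ is also a function of $w$. Hence $b=\beta(w)$ for some function $\beta$, which is continuous because $\mathbb X$ is compact.

Let $\xi$ be the image under $w$ of the signed measure $bf\nu$. It has compact support in $(0,\infty)$. By (S.3), the holomorphic function $v\mapsto\int(u+v)^{-1}\xi(du)$ has infinitely many zeros in $\mathbb I$, so it vanishes identically. Its expansion at infinity shows that all moments of $\xi$ vanish, and so $\xi=0$. Therefore

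$$\int b^2f\,d\nu=\int\beta\,d\xi=0,$$

which gives $b=0$.

The same argument applies if $w'$ is not constant. If both are constant, then $b$ is constant. In that case the second equation of (S.1), applied to a common law for any fully observed pattern, again gives $b=0$.

Finally, take a pattern in which exactly one neighbor $t$ of the origin is missing. A law $Q$ belonging to both convex sets satisfies

$$e^{J_{0t}}\int_{\mathbb X}\omega_0(z,\mathbf 1)\,Q(dz)=Q(*)=e^{J'_{0t}}\int_{\mathbb X}\omega_0(z,\mathbf 1)\,Q(dz).$$

So $J_{0t}=J'_{0t}$ for every neighbor $t$. Together with $b=0$, this gives $\phi_0=\phi_0'$, contradicting Step III. ∎

### A.3 Proof of Theorem 3.2

Changing $\theta$ by $\eta$ in supremum norm changes the complete-data log-density by at most $CN\eta$. The same is then true of $\log\mathcal L_\theta$.

Fix $\epsilon>0$ and let $c$ be the constant of Theorem 3.1. Choose $\eta$ with $(2K+1)\eta\le\epsilon$ and $C\eta\le c$, and take an $\eta$-net inside $\Theta_N$.

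If $\rho(\widehat\theta,\theta)\ge2\epsilon$, then some net point $\theta'$ has $\rho(\theta',\theta)\ge\epsilon$ and $\mathcal L_{\theta'}(Y)\ge\frac12e^{-cN}\mathcal L_\theta(Y)$. Apply Markov's inequality to the square root of the likelihood ratio, and sum over the net:

$$\mathrm P_\theta\{\rho(\widehat\theta,\theta)\ge2\epsilon\}\le e^{o(N)}\sqrt2\,e^{cN/2}e^{-cN}\to0.$$

This is uniform in $\theta$. Since $\rho$ is bounded, the first assertion follows. Proposition 2.6 gives the second. ∎

### A.4 Expansions under Weak Dependence

From now on we work in $\mathbb H_J$ with $|J|\le J_0$. Constants depend only on $K$ and $M$ unless indicated, and $J_0$ is decreased finitely many times. Put $\tau=e^J-1$ and $p_s=\pi(X_s)$. Then $p_s\in[\kappa,1-\kappa]$, where $\kappa=(1+e^M)^{-1}$.

Given $X$, the mask is a product of Bernoulli$(p_s)$ laws reweighted by $\prod_{s\sim t}(1+\tau a_sa_t)$. The normalizer is

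$$Z(p)=\sum_E\tau^{|E|}\prod_{u\in\mathrm{ver}(E)}p_u,$$

where $E$ ranges over edge sets and $\mathrm{ver}(E)$ is the set of their endpoints. For $\mathbb T=\{0\}$ or $\{0,e\}$, put $\Psi_{\mathbb T}=Z|_{p_{\mathbb T}=1}/Z$. Then

$$\mathrm P(A_{\mathbb T}=1\mid X)=\Psi_{\mathbb T}\prod_{s\in\mathbb T}p_s.$$

**Lemma A.2.** Let $\tau_1=1/(80K^2)$. On the complex domain $\{|\tau|<\tau_1,\ \max_u|p_u|<2\}$, the function $\Psi_{\mathbb T}$ is holomorphic and bounded by $9$. Its coefficient of $\tau^k$ involves only sites within graph distance $k$ of $\mathbb T$.

*Proof.* This is the usual induction for polymer expansions. Let $Z_{\mathbb U}$ be the sum above for the graph induced on $\mathbb U$. Separating the component of $s$ gives

$$\frac{Z_{\mathbb U}}{Z_{\mathbb U\setminus s}}=1+\sum_E\tau^{|E|}\Big(\prod_{u\in\mathrm{ver}(E)}p_u\Big)\frac{Z_{\mathbb U\setminus\mathrm{ver}(E)}}{Z_{\mathbb U\setminus s}}.$$

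Here $E$ ranges over the nonempty connected edge sets in $\mathbb U$ that touch $s$. At most $(2K)^{2k}$ of them have $k$ edges.

We show by induction on $|\mathbb U|$ that the left side is within $1/2$ of one. For $|E|=k$, the last factor is a product of at most $k$ reciprocals of such ratios for smaller sets. The sum therefore has modulus at most

$$\sum_{k\ge1}(2K)^{2k}\tau_1^k\,2^{k+1}2^k=\tfrac12.$$

These ratios are rooted within distance $k$ of $s$, so the same induction proves locality of the coefficients. Finally, $\Psi_0$ is a quotient of two such ratios, and $\Psi_{0,e}=\Psi_0\cdot(\Psi_e|_{p_0=1})$. ∎

Call a function *regular* if it is holomorphic and bounded by $C$ on this domain, and its coefficient of $\tau^k$ involves only sites within distance $k+3$ of the origin. The functions $\Psi_{\mathbb T}$ are regular. So are their first two Taylor remainders in $\tau$, divided by $\tau$ and $\tau^2$ respectively.

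For $|\tau|\le\tau_1/2$ and any site $u$, Cauchy's estimate shows that a regular function has the form

$$(\text{a function free of }p_u)+(\text{a holomorphic function bounded by }C2^{-|u|}),\tag{S.4}$$

where $|u|$ is the distance from $u$ to the origin.

Let $\mu$ be the law of $p_0$, with mean $\bar p$ and variance $V$. Let $\|\mu-\mu'\|_*$ be the supremum of $|\int\chi\,d(\mu-\mu')|$ over holomorphic $\chi$ bounded by one on $\{|p|<2\}$.

**Lemma A.3.** There are functions $T_1,T_2,T_3$, holomorphic and bounded by $C$ for arguments of modulus less than $2$, such that

$$G=\pi\{1+\tau T_1(\pi)\}F,\tag{S.5}$$

$$\frac{dG_2}{d(G\otimes G)}(x,y)=1+\tau\big[(1-\bar p)^2-(\pi(x)-\bar p)(\pi(y)-\bar p)\big]+\tau^2T_2(\pi(x),\pi(y)).\tag{S.6}$$

The first marginal of $G_2$ is

$$\{c_0-\tau V\pi+\tau^2VT_3(\pi)\}G\tag{S.7}$$

for some number $c_0$. For two parameters,

$$\sup|T_1-T_1'|+\sup|T_2-T_2'|\le C(|\tau-\tau'|+\|\mu-\mu'\|_*).$$

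Finally, $\mathrm E\|\widehat G-G\|+\mathrm E\|\widehat G_2-G_2\|\le CN^{-1/2}$.

*Proof.* Average $\Psi_{\mathbb T}$ over the sites outside $\mathbb T$. Since $Z=1+\tau\sum_{s\sim t}p_sp_t+\cdots$, the two averages are

$$1+2K\tau\bar p(1-p_0)+O(\tau^2),\qquad 1+\tau\{1-p_0p_e+(2K-1)\bar p(2-p_0-p_e)\}+O(\tau^2).$$

This gives (S.5), and division gives (S.6).

Replace $\mu$ by $\mu'$ one site at a time. By (S.4), the averages change by at most $C\|\mu-\mu'\|_*$, uniformly on a fixed complex disc in $\tau$. Cauchy's estimates transfer this bound to $T_1$ and $T_2$. They also give Lipschitz dependence on $\tau$.

For (S.7), put $h=\mathrm P(A_e=1\mid A_0=1,X)$, which does not depend on $p_0$. With $p_0=p$ fixed,

$$\mathrm P(A_e=1\mid A_0=1,\ p_0=p)=\mathrm Eh+\frac{\operatorname{Cov}(\Psi_0,h)}{\mathrm E\Psi_0}.$$

We can write $h=p_e+\tau\Phi_1$ and $\Psi_0=1+\tau(1-p)\sum_{t\sim0}p_t+\tau^2\Phi_2$, with $\Phi_1,\Phi_2$ regular. By (S.4) and the Efron–Stein inequality, each $\Phi_i$ has variance at most $CV$. The covariance is therefore $\tau(1-p)V+O(\tau^2V)$, uniformly for complex $|p|<2$. This proves (S.7).

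It remains to bound the empirical errors. Given $X$, the mask satisfies the hypothesis of Lemma B.2. By Lemma B.3, $\widehat G$ and $\widehat G_2$ are within $CN^{-1/2}$ of their conditional means, in expected norm.

Expand those conditional means in powers of $\tau$. The $k$-th coefficient is an average over sites of a quadrant indicator times a function bounded by $C\tau_1^{-k}$. Each summand depends only on entries within distance $k+1$. Split the sites into $C(k+1)^K$ classes, each with independent summands, and apply Lemma B.3 to every class. The total error is at most

$$CN^{-1/2}\sum_k(k+1)^K(|\tau|/\tau_1)^k\le CN^{-1/2}.\qquad∎$$

### A.5 Stability of the Two-Entry Law

**Lemma A.4.** For parameters in $\mathbb H_J$ and $\mathbb H_{J'}$, with $0<|J|\le J_0$ and $|J'|\le J_0$, put

$$\delta=\|G-G'\|+\|G_2-G_2'\|,\qquad\zeta=\delta/|\tau|.$$

Then $\|F-F'\|\le C\min\{\zeta^{1/3},\ \zeta/V^2\}$.

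*Proof.* We may assume that $\zeta$ is below a small constant, since otherwise the bound is trivial. Let $g$ be the total mass of $G$, and define

$$\bar G=G/g,\qquad m=\int\pi\,d\bar G,\qquad\ell=(\pi-m)\bar G,\qquad\beta=m-\bar p.$$

Put $\varepsilon=\|\ell\|$ and $\bar\varepsilon=\max(\varepsilon,\varepsilon')$. Note that $\bar\varepsilon\le1$.

**Step I: Multiplier bounds.** For a signed measure $\xi$ on $[-1,1]$, integration by parts gives $\|h\xi\|\le(\|h\|_\infty+2\operatorname{Lip}h)\|\xi\|$. Apply this to the divided differences of a function $\chi\in C^2[\kappa,1-\kappa]$. We obtain

$$\Big\|\Big(\chi(\pi)-\int\chi(\pi)\,d\bar G\Big)\bar G\Big\|\le C\|\chi\|_{C^2}\,\varepsilon,\tag{S.8}$$

$$\|\chi(\pi)\bar G-\chi(\pi')\bar G'\|\le C\|\chi\|_{C^2}\big\{\|(\pi-\pi')\bar G\|+\delta\big\}.\tag{S.9}$$

By (S.5), $F=\chi_0(\pi)\bar G$ with $\chi_0(p)=g/[p\{1+\tau T_1(p)\}]$. Consequently,

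$$\|F-\bar G\|+|\beta|\le C\varepsilon,\qquad cV\le\varepsilon\le C\sqrt V.\tag{S.10}$$

For the last pair of bounds, note that $V$ is comparable to $\int(\pi-m)^2d\bar G=\int(\pi-m)\,d\ell$. The multiplier bound gives one side, and the Cauchy–Schwarz inequality gives the other.

Let $C_1$ be a large constant. If $\bar\varepsilon^3\le C_1\zeta$, then $\|F-F'\|\le C(\bar\varepsilon+\delta)$ by (S.10). Both asserted bounds follow, because $\bar\varepsilon\le(C_1\zeta)^{1/3}$ and $\bar\varepsilon\le C\zeta/V^2$. Assume from now on that $\bar\varepsilon^3>C_1\zeta$.

**Step II: Three observable quantities.** Let $\mathcal K=G_2/g^2-\bar G\otimes\bar G$, which is symmetric. Let $\mathcal K_0$ be its total mass, and let $\mathcal K_1$ be its first marginal minus $\mathcal K_0\bar G$. Put

$$\mathcal K_2=\mathcal K-\mathcal K_1\otimes\bar G-\bar G\otimes\mathcal K_1-\mathcal K_0\,\bar G\otimes\bar G.$$

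Each $\mathcal K_i$ differs from $\mathcal K_i'$ by at most $C\delta$. By (S.6),

$$\frac{\mathcal K_0}\tau=(1-\bar p)^2-\beta^2+\tau\mathcal R_0,\qquad\frac{\mathcal K_1}\tau=-\beta\ell+\tau\mathcal R_1,\qquad\frac{\mathcal K_2}\tau=-\ell\otimes\ell+\tau\mathcal R_2.\tag{S.11}$$

To describe the remainders, write $T_2(p_1,p_2)=\sum t_{jk}p_1^jp_2^k$, where $|t_{jk}|\le C2^{-j-k}$. Put $m_j=\int\pi^jd\bar G$ and $\ell_j=(\pi^j-m_j)\bar G$. Then

$$\mathcal R_0=\sum t_{jk}m_jm_k,\qquad\mathcal R_1=\sum t_{jk}m_k\ell_j,\qquad\mathcal R_2=\sum t_{jk}\,\ell_j\otimes\ell_k.$$

We have $1-\bar p-\beta=1-m\ge\kappa$. Also $\beta=V/\bar p+O(\tau)$, so $1-\bar p+\beta\ge\kappa/2$. Hence $\mathcal K_0$ is $\tau$ times a number in $[c,C]$, and likewise for the second parameter. Since $\zeta$ is small, the ratio $\lambda=\tau'/\tau$ lies in $[c,C]$.

**Step III: Reduction to $\ell$ and $\lambda$.** Put

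$$\Delta=\delta+|1-\lambda|+\|\ell-\ell'\|,\qquad\Delta^*=\Delta+\|(\pi-\pi')\bar G\|+\|F-F'\|+\|\mu-\mu'\|_*.$$

We claim that $\Delta^*\le C\Delta$. Lemma A.3 gives $\|\chi_0-\chi_0'\|_{C^2}\le C(\delta+|\tau|\Delta^*)$. Since $F$ and $F'$ both have mass one,

$$\Big|\int\{\chi_0(\pi)-\chi_0(\pi')\}\,d\bar G\Big|\le C(\delta+|\tau|\Delta^*).$$

The integrand is $\pi-\pi'$ times a divided difference, which is Lipschitz and at most $-c$. Moreover,

$$\|(\pi-\pi')\bar G-(m-m')\bar G\|\le C\Delta.$$

It follows that $|m-m'|$, and hence $\|(\pi-\pi')\bar G\|$, is at most $C(\Delta+|\tau|\Delta^*)$.

Now apply (S.9) to $\chi_0$, and to its products with the test functions defining $\|\cdot\|_*$. This gives the same bound for $\|F-F'\|$ and $\|\mu-\mu'\|_*$. For small $J_0$ the term $C|\tau|\Delta^*$ can be absorbed, which proves the claim.

From (S.8), (S.9) and Lemma A.3 we now have

$$\|\ell_j\|\le Cj^2\varepsilon,\qquad|m_j-m_j'|+\|\ell_j-\ell_j'\|\le Cj^2\Delta,\qquad|t_{jk}-t'_{jk}|\le C2^{-j-k}\Delta.$$

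Summing the series gives

$$|\mathcal R_0-\lambda^2\mathcal R_0'|+\|\mathcal R_1-\lambda^2\mathcal R_1'\|\le C\Delta,\qquad\|\mathcal R_2-\lambda^2\mathcal R'_2\|\le C\bar\varepsilon\min(\Delta,\bar\varepsilon).$$

Also $|\bar p-\bar p'|\le\delta+C|\tau|\Delta$, by taking total masses in (S.5).

Put $\widetilde\ell=\sqrt\lambda\,\ell'$ and $\widetilde\beta=\sqrt\lambda\,\beta'$. Comparing (S.11) for the two parameters yields

$$\big|(1-\lambda)(1-\bar p)^2-\beta^2+\widetilde\beta^2\big|+\|\beta\ell-\widetilde\beta\widetilde\ell\|\le C(\zeta+|\tau|\Delta),\tag{S.12}$$

$$\|\ell\otimes\ell-\widetilde\ell\otimes\widetilde\ell\|\le C\{\zeta+|\tau|\bar\varepsilon\min(\Delta,\bar\varepsilon)\}.\tag{S.13}$$

**Step IV: The direction of self-masking.** For continuous functions $u,v$ on $[-1,1]$, in the supremum norm,

$$\max(\|u\|,\|v\|)\cdot\min_\pm\|u\pm v\|\le2\|u\otimes u-v\otimes v\|.$$

To see this, suppose that $|u(t)|=\|u\|\ge\|v\|$, and choose the sign of $v$ so that $u(t)v(t)\ge0$. Evaluation at $(t,t)$ bounds $|u(t)|\,|u(t)-v(t)|$. Evaluation at $(t,x)$ then gives the inequality.

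Apply this to the distribution functions in (S.13). One of $\|\ell\pm\widetilde\ell\|$ is at most

$$\eta=C\{\zeta/\bar\varepsilon+|\tau|\min(\Delta,\bar\varepsilon)\}\le C(C_1^{-1}+|\tau|)\bar\varepsilon.$$

For large $C_1$ and small $J_0$, both $\varepsilon$ and $\varepsilon'$ are therefore comparable to $\bar\varepsilon$.

Suppose that $\|\ell+\widetilde\ell\|\le\eta$. Choose a half-line on which $|\ell|=\varepsilon$. On it $\ell'$ has the opposite sign, and its size is at least $c\bar\varepsilon$. By (S.7) and (S.8),

$$\|g\mathcal K_1+\tau V\ell\|\le C\tau^2V\varepsilon,$$

and the same holds for the second parameter. So $\mathcal K_1$ and $\mathcal K_1'$ have opposite signs on this half-line. Using (S.10), we get

$$C\delta\ge c|\tau|V\varepsilon\ge c|\tau|\bar\varepsilon^3.$$

This is impossible when $C_1$ is large. Hence $\|\ell-\widetilde\ell\|\le\eta$.

**Step V: Conclusion.** By (S.10) and the second term of (S.12),

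$$|\beta^2-\widetilde\beta^2|\le C\varepsilon|\beta-\widetilde\beta|\le C(\zeta+|\tau|\Delta+\eta).$$

The first term of (S.12) gives the same bound for $|1-\lambda|$. It then also holds for $\|\ell-\ell'\|$. Thus $\Delta\le C(\zeta/\bar\varepsilon+|\tau|\Delta)$, and absorbing the last term gives

$$\|F-F'\|\le C\Delta\le C\zeta/\bar\varepsilon.$$

Since $\bar\varepsilon\ge\max(\zeta^{1/3},cV)$, both asserted bounds follow. ∎

### A.6 Proof of Theorem 3.4

**Upper bound.** The law of a missing value is $H=(F-G)/(1-g)$, where $1-g\ge c$. The same formula gives $H_N$ from $\widehat G$ and the empirical law of all $N$ entries. By Lemmas A.3 and B.3,

$$\mathrm E\|H_N-H\|\le CN^{-1/2}.\tag{S.14}$$

Let $\delta$ be the distance of Lemma A.4 between the true and the fitted parameter. The definition of Algorithm 2 and Lemma A.3 give $\mathrm E\delta\le CN^{-1/2}$.

The fitted law $\widehat H$ is continuous, so $\widehat H(\widehat q)=1-\alpha$. Therefore

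$$|H_N(\widehat q)-(1-\alpha)|\le\|H_N-H\|+C(\|\widehat F-F\|+\delta).$$

For $J\ne0$, Lemma A.4 and Jensen's inequality give both upper bounds. The error is always at most one, which covers $J=0$.

**Lower bound.** Let $k_s=\Psi_s|_{p_s=1/2}-1$, a function of the other $p_u$. After translation it is $\tau$ times a regular function. Since $Z$ is affine in $p_s$,

$$Z=Z|_{p_s=1/2}\cdot\{1+(2p_s-1)k_s\}.$$

Let $k^\circ$ be the value of $k_s$ when all $p_u=1/2$. By periodicity it does not depend on $s$.

For small $\epsilon>0$, define $\theta_+\in\mathbb H_J$ by

$$\pi_+(z)=\frac{1+\epsilon z}2,\qquad F_+(dz)\propto\frac{1+\epsilon k^\circ z}{1+\epsilon z}\,dz.$$

Let $\theta_-$ be its image under $z\mapsto-z$. The mask has the same law under both parameters.

Work under $\theta_+$. Taylor expansion in $\epsilon$, with Lemma A.2 and (S.4), gives

$$k_s=k^\circ+\epsilon\sum_{u\ne s}b_{su}x_u+O(|\tau|\epsilon^2),\qquad\sum_u|b_{su}|\le C|\tau|.$$

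Given $A$ and the other values, the density of $X_s$ with respect to the uniform law is proportional to

$$\frac{1+\epsilon k^\circ z}{1+\epsilon k_sz}\Big(\frac{1-\epsilon z}{1+\epsilon z}\Big)^{1-A_s}.$$

After normalization it equals

$$\begin{cases}1-\epsilon^2z\sum_{u\ne s}b_{su}x_u+O(|\tau|\epsilon^3)&\text{if }A_s=1,\\[2pt]1-2\epsilon z+O(\epsilon^2)&\text{if }A_s=0.\end{cases}\tag{S.15}$$

In particular, every missing value has conditional mean $O(\epsilon)$.

Let $l_A$ be the density of the observed values given $A$. Average the first line of (S.15) over the missing values. The conditional density of one observed value given the other observed values is then

$$1-\epsilon^2x_s\sum_{u\ne s:\,A_u=1}b_{su}x_u+O(|\tau|\epsilon^3).$$

The main term is unchanged when all observed values change sign. Hence the log-likelihood ratio between $\theta_+$ and $\theta_-$,

$$\Phi=\log l_A(x_{obs})-\log l_A(-x_{obs}),$$

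has oscillation at most $C|\tau|\epsilon^3$ in each coordinate.

By (S.4), changing $x_u$ changes the conditional law of $X_s$ by at most $C|\tau|\epsilon\,2^{-|u-s|}$ in total variation. So Lemma B.2 applies to the law of $X$ given $A$. It gives

$$1=\mathrm E_+[e^{-\Phi}\mid A]\le\exp\{-\mathrm E_+[\Phi\mid A]+CN\tau^2\epsilon^6\}.$$

The Kullback–Leibler divergence between the two laws of $Y$ is therefore at most $CNJ^2\epsilon^6$. Take $\epsilon=c\min\{1,(J^2N)^{-1/6}\}$, with $c$ small and depending on $\alpha$. By Pinsker's inequality, the two laws are then within $1/2$ in total variation.

The second line of (S.15) shows that, for $t\in[-1,1]$,

$$H_\pm(t)=\frac{1+t}2\pm\frac{\epsilon(1-t^2)}2+O(\epsilon^2).$$

Suppose that both $H_\pm(t)$ were within $\alpha(1-\alpha)\epsilon$ of $1-\alpha$. Then $t=1-2\alpha+O(\epsilon)$, so their difference would be $4\alpha(1-\alpha)\epsilon+O(\epsilon^2)$. This is a contradiction for small $c$.

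Hence any $\widehat q$ has $|H(\widehat q)-(1-\alpha)|>\alpha(1-\alpha)\epsilon$ with probability at least $1/4$ under one of the two parameters. By (S.14), replacing $H$ by $H_N$ costs at most $CN^{-1/2}$ in expectation. This is negligible for large $N$, because $\epsilon\ge cN^{-1/6}$. ∎

## B Technical Lemmas

The following facts are standard, and we state them without proof.

**Lemma B.1 (Monotonicity; see Friedli and Velenik, 2017, Chapter 3).** Consider a finite Ising model with nonnegative couplings and arbitrary fields. Its law is stochastically increasing in the boundary values and in the values of pinned spins. Enlarging the volume stochastically lowers the law with maximal boundary values and raises the law with minimal boundary values. By Strassen's theorem, stochastically ordered laws have a coordinatewise monotone coupling.

**Lemma B.2 (Külske, 2003).** For a finite random field with a positive density with respect to a product measure, let $c_{su}$ be the largest change, in total variation, of the conditional law at $s$ caused by changing coordinate $u$. Suppose that all row and column sums of $(c_{su})$ are at most $1/2$. Then every bounded measurable $\Phi$ satisfies

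$$\log\mathrm Ee^{\Phi-\mathrm E\Phi}\le C\sum_s\operatorname{osc}_s(\Phi)^2,$$

where $C$ is an absolute constant and $\operatorname{osc}_s$ is the oscillation in coordinate $s$.

**Lemma B.3 (Entropy bound for quadrants; see van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).** Fix $n$ points in the line or the plane, and consider the indicator vectors of lower quadrants. Let a centered process indexed by these vectors vanish at zero and have sub-Gaussian increments in the Euclidean metric. Then its expected absolute supremum is at most $C\sqrt n$. By symmetrization, the same bound holds for the centered version of $\sum_i\xi_i\mathbf 1\{z_i\le t\}$ when the pairs $(\xi_i,z_i)$ are independent and $|\xi_i|\le1$.
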